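# Memory Exponential in 1/ε for One Pass Maximization on the Integer Lattice with Diminishing Returns Only Within the Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold algorithms for maximizing a monotone function on the integer lattice under a cardinality constraint $k$ evaluate only feasible vectors, but their guarantees use the diminishing-return (DR) ratio $\gamma$ at infeasible ones. We show that this is unavoidable in polynomial memory. Fix $\gamma\in(0,1]$ and assume this DR ratio on feasible vectors only. For small $\epsilon$ and $k\ge1/\epsilon$, every randomized one pass algorithm with ratio $\frac{\gamma}{1+\gamma}-\epsilon$ that queries and outputs only stored elements must store $k\cdot2^{\Omega(1/\epsilon)}$ of them. This includes $\gamma=1$, where $O(k/\epsilon)$ elements suffice under the usual assumption. Conversely, $k\cdot2^{\tilde O(\epsilon^{-3})}$ elements suffice under the weaker assumption.

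**Keywords:** Streaming lower bound · Cardinality constraint · DR ratio · Integer lattice

## 1 Introduction

A set function is *submodular* if the gain from an element never increases as the set grows, and *monotone* if this gain is never negative. A function has *DR ratio* $\gamma$ if gains can increase by a factor of at most $1/\gamma$. These notions extend to the integer lattice, where an element may be chosen several times.

When the ground set $E=\{e_1,\dots,e_n\}$ is too large to store, its elements are read once, each with its $B(e)$ copies. For a monotone $f$ with $f(\mathbf 0)=0$, the problem is

$$\max f(\boldsymbol x)\quad\text{s.t.}\quad\|\boldsymbol x\|_1\le k,\quad \boldsymbol x\le\mathbf B,\quad\boldsymbol x\in\mathbf Z_+^E.\tag{1}$$

Liu, Chen, Wang and Wu [1] obtain the ratio $1-2^{-\gamma}-\epsilon$ in one pass with memory $O(k\epsilon^{-1}\log(k/\gamma))$.

Problem (1) depends only on the values of $f$ at feasible vectors, whereas the ratio $\gamma$ in [1] is taken over the whole box. The difference can be large. Let $k=2$, give $a,b,c$ value 1 each, and put $f(\{a,c\})=f(\{b,c\})=1$ and $f(\{a,b\})=2$. This function is submodular on feasible sets, but every monotone extension has DR ratio 0. It is therefore natural to ask whether the result of [1] can be improved by measuring $\gamma$ only within the budget.

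**Our Contribution.** We show that no algorithm achieves this improvement. Memory counts stored elements, and only stored elements can be queried or output (Sect. 2).

- Fix $\gamma\in(0,1]$ and assume DR ratio $\gamma$ up to size $(1+\delta)k$. If $\epsilon+\delta$ is small and $k\ge1/(\epsilon+\delta)$, then the ratio $\frac\gamma{1+\gamma}-\epsilon$ requires memory $k\cdot2^{\Omega(1/(\epsilon+\delta))}$ (Theorem 2). At $\gamma=1$ this is the ratio of [1].
- For $\delta=0$, a deterministic one pass algorithm attains $\frac\gamma{1+\gamma}-\epsilon$ with memory $k\cdot2^{O(\epsilon^{-3}\log^2(1/\epsilon))}$ (Theorem 4). Note that $\frac\gamma{1+\gamma}\ge1-2^{-\gamma}$.

Thus, for $\delta=0$ and $k\ge 1/\epsilon$, the required memory is linear in $k$ and exponential in a power of $1/\epsilon$. We do not determine this power, which lies between 1 and 3.

### 1.1 Additional Related Work

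**Integer Lattice.** Soma and Yoshida [2] gave offline $(1-1/e-\epsilon)$-approximations for monotone submodular functions on the lattice. Kuhnle et al. [3] studied the DR ratio in this setting.

**Streaming Model.** For monotone submodular set functions, Sieve-Streaming [4] has ratio $1/2-\epsilon$, and Kazemi et al. [5] reduced its memory to $O(k/\epsilon)$. For large $k$, beating $1/2$ by a constant requires memory $n/\mathrm{poly}(k)$, both with feasible queries [6] and with arbitrary queries [7]. These lower bounds concern ratios above $1/2$. We know of no earlier bound for a single cardinality constraint that is superpolynomial in $1/\epsilon$ at ratio $1/2-\epsilon$ and matched by an algorithm with $O_\epsilon(k)$ memory.

Our model is that of Huang et al. [8], who also gave branching algorithms with memory exponential in $k$. We borrow from [7,8] the device of hiding one optimal element per phase, and from [6,8] a decisive last element. Hajiaghayi, Mittal and Monemizadeh [9] recently proved hardness below $1/2$ for matroid constraints. Their streams offer one element for each guess of a key that is disclosed later, and our labels play a similar role.

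**Non-submodular Functions.** Wang et al. [10] obtained $1-2^{-\gamma}-\epsilon$ for set functions. Assumptions restricted to small sets appear in the submodularity ratio of Das and Kempe [11], and in the work of Krause et al. [12], who need approximate monotonicity only up to size $2k$.

Size $2k$ also suffices for the usual streaming argument. A single threshold $\theta=\gamma\,OPT/((1+\gamma)k)$ yields a solution $\boldsymbol y$ with either $f(\boldsymbol y)\ge k\theta$ or $OPT\le f(\boldsymbol y)+k\theta/\gamma$. So for $\delta=1$, a routine adaptation of [5] gives $\frac\gamma{1+\gamma}-\epsilon$ with memory $O(k/\epsilon)$.

Section 2 fixes the model. Section 3 constructs the hard functions, and Sect. 4 proves the lower bound. Sections 5 and 6 give the algorithm, first with an estimate of $OPT$ and then without one.

## 2 Preliminaries

**Notations.** Let $[r]=\{1,\dots,r\}$, let $\mathcal X_e$ be the unit vector of $e$, and put $f_{\boldsymbol y}(\boldsymbol x)=f(\boldsymbol y+\boldsymbol x)-f(\boldsymbol y)$. The optimal value of (1) is $OPT$. For a function $F$ on sets or multisets, write $\partial_sF(S)=F(S+s)-F(S)$. The operators $\partial_s$ commute. For sets we also write $f(C\mid S)=f(S\cup C)-f(S)$.

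**Definition 1 (DR Ratio up to Size $K$).** Let $\gamma_K(f)$ be the largest $\gamma\in[0,1]$ such that
$$\gamma f_{\boldsymbol y}(\mathcal X_e)\le f_{\boldsymbol x}(\mathcal X_e)$$
whenever $\boldsymbol x\le\boldsymbol y$, $\boldsymbol y+\mathcal X_e\le\mathbf B$ and $\|\boldsymbol y+\mathcal X_e\|_1\le K$.

The DR ratio of [1,3] is $\gamma_\infty(f)$. The ratio $\gamma_k(f)$ depends only on feasible vectors.

**Element-Store Model [8].** An algorithm with memory $M$ holds at most $M$ elements between arrivals, and a discarded element is lost. It may query any vector, feasible or not, supported on the held elements and the arriving one. It outputs a feasible vector supported on held elements. Its time, number of queries and auxiliary storage are unlimited.

## 3 The Hard Functions

We take $\mathbf B=\mathbf 1$, so $f$ is a set function. Fix $\gamma\in(0,1]$, let $\eta>0$ be sufficiently small in terms of $\gamma$, and put $\beta=\eta^2$. Let $L\ge1000$ and $K\ge32L$ be integers. In this section $O(\cdot)$ hides absolute constants.

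**Overview of Construction.** If the union of a solution and the optimum is too large for the DR inequality, the natural way to compare them is to exchange elements gradually. The solution must then keep pace with the arrival of the optimum. We give the optimum one of $2^{\Omega(L)}$ arrival schedules, and label each element with a guess of the schedule. The last element rewards only correct guesses. The main work is to show that this reward is compatible with monotonicity (Lemma 3).

**Labels and Schedules.** Let $\mathcal C$ be a family of subsets of $[2L]$, called *labels*, such that:

- each label contains exactly one of $2j-1,2j$ for every $j\in[L]$;
- $|\sigma\setminus\tau|\ge L/4$ for distinct labels $\sigma,\tau$;
- $|\mathcal C|\ge e^{L/8}$.

The Gilbert–Varshamov greedy choice gives such a family, since a Hamming ball of radius $L/4$ covers at most an $e^{-L/8}$ fraction of $\{0,1\}^L$.

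Put $b=2\lfloor K/(32L)\rfloor$, $\mu=b^2/2$ and $T=2(K-Lb)$. Then $K/(32L)\le b\le K/(16L)$. We call the members of $[T]$ *times*. For $j\in[2L]$, *block* $j$ is $\{2b(j-1)+1,\dots,2bj\}$, so all blocks end by time $K/4$. Define
$$\phi_j(t)=\max\{0,\ b-|t-(2j-1)b|\},\qquad\Phi_\tau=\sum_{j\in\tau}\phi_j.$$
Since $b$ is even, $\phi_j$ sums to $\mu$ over the even times and to $\mu$ over the odd times. Also $0\le\Phi_\tau\le b$, and
$$\sum_j|\phi_j(t)-\phi_j(t')|\le\min\{|t-t'|,2b\}.\tag{2}$$

Fix a label $\sigma$. Its *schedule* consists of all even times and the odd times of the blocks $j\in\sigma$. It has exactly $K$ members $t_1<\dots<t_K=T$, with consecutive gaps at most 2.

**Lemma 1.** *For $\tau\in\mathcal C$ and $0\le m\le K$, let $\Lambda_\tau(m)=\sum_{i\le m}(\Phi_\sigma-\Phi_\tau)(t_i)$. Then $\Lambda_\tau(m)\ge-\mu$. If $\tau\ne\sigma$ and $m\ge K/4$, then $\Lambda_\tau(m)\ge\mu L/4$.*

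*Proof.* A completed pair of blocks $2j-1,2j$ contributes 0 if the labels agree on it, and $2\mu-\mu$ otherwise. At most one pair is partly completed, and it contributes at least $-\mu$. If $m\ge K/4$, all pairs are completed. ∎

**Auxiliary Functions.** A *type* is a pair $s=(t(s),\tau(s))\in[T]\times\mathcal C$. Put $u_i=(t_i,\sigma)$. Throughout, $S$ is a multiset of types and $m=|S|\le K$. Define
$$p(S)=\frac{2\beta}K\sum_{s\in S}t(s)+\frac\beta{K^2}\sum_{(s,s')}\Phi_{\tau(s)}(t(s')),$$
where the second sum is over ordered pairs of distinct occurrences in $S$. Let
$$P(S)=\Big(1-\frac mK\Big)p(S),\qquad G(S)=m-\frac{\eta m^2}{2K}+P(S).$$
The function $G$ does not depend on $\sigma$. It equals $V:=K(1-\eta/2)$ whenever $m=K$.

The next functions do depend on $\sigma$. With $\nu=\mu/1000$, we measure deviation from the schedule by
$$\Delta_j(S)=\sum_{s\in S}\phi_j(t(s))-\sum_{i\le m}\phi_j(t_i),\qquad H(S)=\mu+\sum_{j=1}^{2L}\sqrt{\Delta_j(S)^2+\nu^2}.$$
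Let $n_\sigma(S)$ count the members of $S$ with label $\sigma$. Put $g=\beta\mu L/(4K^2)$, so that
$$\frac\beta{8192L}\le g\le\frac\beta{2048L}.\tag{3}$$
With $\omega(x)=\max\{0,\min\{x-\frac12,1-x\}\}$, define
$$\Psi(S)=g\Big(n_\sigma(S)+\sum_{i=m+1}^K\omega(i/K)\Big)-\frac\beta K\Big(1-\frac mK\Big)H(S),$$
$$U(S)=\frac1\gamma\Big((1+\gamma)V-G(S)-\sum_{i=m+1}^K\partial_{u_i}G(S)+\Psi(S)\Big).$$
In particular,
$$U(S)=V+g\,n_\sigma(S)/\gamma\qquad\text{if }m=K.\tag{4}$$
For $m<K$, $i\in[K]$ and nonempty $Y\subseteq[K]$, put
$$D_i(S)=\partial_{u_i}G(S)+\frac{8\beta}K\,\big|\{s\in S:t(s)>t_i\}\big|,$$
$$A(S,Y)=\frac1\gamma\sum_{i\in Y}D_i(S)-\Big(\frac1\gamma-1\Big)\max_{i\in Y}D_i(S).$$
Set $A(S,\emptyset)=0$ for all $S$.

**The Objective.** The ground set has $N$ elements of each type and one further element $z$. For each $i\in[K]$, one element $o_i$ of type $u_i$ is *hidden*. The other typed elements are *ordinary*. Given a set $X$, let $S$ be the multiset of types of its ordinary elements and let $Y=\{i:o_i\in X\}$. Define
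$$f(X)=\begin{cases}G(S)+A(S,Y)&\text{if }|X|\le K,\ z\notin X,\\ U(S)+A(S,Y)&\text{if }|X|\le K,\ z\in X,\\ 5K/\gamma&\text{if }|X|>K.\end{cases}$$

**Lemma 2.** *Wherever the expressions are defined,*
$$\partial_sG=1+O(\eta),\qquad D_i=1+O(\eta),\qquad\gamma\,\partial_sU=O(\eta).$$
*Each of $\partial_s\partial_{s'}G$, $\gamma\,\partial_s\partial_{s'}U$ and $\partial_sD_i$ equals $(-\eta+O(\beta))/K$. Moreover, $\partial_s\partial_{s'}A(\cdot,Y)=O(\beta/(\gamma K))$.*

*Proof.* Call a function *$r$-regular* if its differences of order $j$ are $O(\beta K^{1-j})$ for $0\le j\le r$. Multiplication by $1-m/K$ preserves this property, as follows by iterating
$$\partial_s\Big[\Big(1-\frac mK\Big)F\Big]=\Big(1-\frac{m+1}K\Big)\partial_sF-\frac FK.\tag{5}$$
We have
$$\partial_sp(S)=\frac{2\beta t(s)}K+\frac\beta{K^2}\sum_{s'\in S}\Big(\Phi_{\tau(s')}(t(s))+\Phi_{\tau(s)}(t(s'))\Big).\tag{6}$$
So $p$, and hence $P$, is 3-regular.

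Next we show that $\Psi$ is 2-regular. Clearly $H=O(K^2)$. The function $h(x)=\sqrt{x^2+\nu^2}$ satisfies $|h'|\le1$ and $|h''|\le1/\nu$. Adding $s$ changes $\Delta_j$ by $a_j=\phi_j(t(s))-\phi_j(t_{m+1})$, so (2) gives
$$|\partial_sH(S)|\le|t(s)-t_{m+1}|.\tag{7}$$
Define $a'_j$ in the same way for $s'$. Adding both types changes $\Delta_j$ by $a_j+a'_j+c_j$, where $c_j=\phi_j(t_{m+1})-\phi_j(t_{m+2})$. Therefore
$$|\partial_s\partial_{s'}H|\le\sum_j\big(|c_j|+|a_j||a'_j|/\nu\big)\le2+4b^2/\nu=O(1).$$
Thus $\beta H/K$ is 2-regular. So is the first term of $\Psi$, because $g\le\beta$ and $\omega$ is bounded and 1-Lipschitz.

The function $Q(S)=\sum_{i>m}\partial_{u_i}P(S)$ is also 2-regular. Indeed, $Q=O(\beta K)$, and
$$\partial_sQ=-\partial_{u_{m+1}}P+\sum_{i>m+1}\partial_s\partial_{u_i}P,$$
$$\partial_s\partial_{s'}Q=(\partial_{u_{m+1}}P-\partial_{u_{m+2}}P)-(\partial_s+\partial_{s'})\partial_{u_{m+2}}P+\sum_{i>m+2}\partial_s\partial_{s'}\partial_{u_i}P.$$
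The first bracket in the last line is $O(\beta/K)$ by (5) and (6), since $u_{m+1}$ and $u_{m+2}$ have the same label and times within 2. The other terms are bounded by the regularity of $P$.

Let $G_0(m)=m-\eta m^2/(2K)$. Then $G=G_0+P$ and
$$\gamma U=(1+\gamma)V-\big[G_0(m)+(K-m)(G_0(m+1)-G_0(m))\big]-P-Q+\Psi.$$
The square bracket has first difference $-\eta(K-m-1)/K$ and second difference $\eta/K$. This gives the claims on $G$, $U$ and $D_i$.

Finally, $\partial_s\partial_{s'}D_i=\partial_s\partial_{s'}\partial_{u_i}P=O(\beta/K^2)$. A first difference of $\max_{i\in Y}D_i$ lies between the smallest and largest $\partial_sD_i$, so it equals $(-\eta+O(\beta))/K$. Second differences of the maximum are therefore $O(\beta/K)$. The claim on $A$ follows. ∎

Since $\eta$ is small, we have
$$\tfrac12\le\partial_sG\le2,\qquad\tfrac12\le D_i\le2,\qquad|\partial_sU|\le\tfrac14,\qquad-\frac{2\eta}K\le\partial_sD_i\le-\frac\eta{2K}.\tag{8}$$
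In particular, the maximum in $A$ decreases with $S$, so
$$\gamma\,\partial_sA(S,Y)\ge\sum_{i\in Y}\partial_sD_i(S).\tag{9}$$

**Lemma 3.** *If $m+|Y|+2\le K$, then $\partial_sU(S)+\partial_sA(S,Y)\ge0$ for every type $s$.*

*Proof.* Put $d_i=\partial_sD_i(S)$. We first show that $d_i$ is non-increasing in $i$. By (5), for any type $u$,
$$\partial_s\partial_uP=\Big(1-\frac{m+2}K\Big)\partial_s\partial_up-\frac{\partial_up+\partial_sp}K.$$
Increase the time of $u$ by one and keep its label. By (2) and (6), $\partial_s\partial_up$ changes by at most $\beta/K^2$, while $\partial_up$ increases by at least $\beta/K$. So $\partial_s\partial_uP$ does not increase. Neither does the indicator in
$$d_i=-\frac\eta K+\partial_s\partial_{u_i}P+\frac{8\beta}K\mathbf 1[t_i<t(s)].$$

The $d_i$ are thus negative and non-increasing. Since $|Y|\le K-m-2$, (8) and (9) give
$$\gamma\,\partial_sA\ge\sum_{i=m+3}^Kd_i\ge\sum_{i=m+2}^Kd_i+\frac\eta{2K}.$$
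From the definition of $U$,
$$\gamma\,\partial_sU=\partial_{u_{m+1}}G-\partial_sG-\sum_{i=m+2}^K\partial_s\partial_{u_i}G+\partial_s\Psi.$$
Write $s=(t,\tau)$, $t^*=t_{m+1}$, $w=1-(m+1)/K$ and $x=|t-t^*|/K$. Let $\kappa$ count the indices $i\ge m+2$ with $t_i<t$. Adding the last two displays gives
$$\gamma(\partial_sU+\partial_sA)\ge w(\partial_{u_{m+1}}p-\partial_sp)+\frac{8\beta\kappa}K+\frac\eta{2K}+\partial_s\Psi.\tag{10}$$

We make three estimates. First,
$$\sum_{s'\in S}(\Phi_\sigma-\Phi_\tau)(t(s'))\ge\Lambda_\tau(m)-\sum_j|\Delta_j(S)|\ge\Lambda_\tau(m)+\mu-H(S).$$
Together with (2) and (6), this yields
$$\partial_{u_{m+1}}p-\partial_sp\ge\frac{2\beta(t^*-t)}K-\beta x+\frac\beta{K^2}\big(\Lambda_\tau(m)+\mu-H(S)\big).\tag{11}$$
Second,
$$\frac{2\beta w(t^*-t)}K+\frac{8\beta\kappa}K+\frac\eta{2K}\ge2\beta wx.\tag{12}$$
This is immediate if $t\le t^*$. If $t>t^*$, then $t-t^*\le2(\kappa+1)$, because the schedule ends at $T$ and has gaps at most 2. As $\eta/2\ge8\beta$, the left side is then at least $-2\beta wx+4\beta x\ge2\beta wx$.

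Third, (5) and (7) give
$$\partial_s\Psi\ge g\Big(\mathbf 1[\tau=\sigma]-\omega\big(\tfrac{m+1}K\big)\Big)-\beta wx+\frac{\beta H(S)}{K^2}.\tag{13}$$

Substitute (11)–(13) into (10). The terms in $x$ cancel, and $H(S)$ has the non-negative coefficient $\beta(1-w)/K^2$. Hence
$$\gamma(\partial_sU+\partial_sA)\ge\frac{\beta w}{K^2}\big(\Lambda_\tau(m)+\mu\big)+g\Big(\mathbf 1[\tau=\sigma]-\omega\big(\tfrac{m+1}K\big)\Big).$$
The first term is non-negative by Lemma 1. The second is negative only if $\tau\ne\sigma$ and $m+1>K/2$. In that case the second term is at least $-gw$, and Lemma 1 shows that the first is at least $\beta w\mu L/(4K^2)=gw$. ∎

**Theorem 1.** *For every choice of $\sigma$ and of the hidden elements, $f$ is monotone, $f(\emptyset)=0$, and $\gamma_K(f)\ge\gamma$.*

*Proof.* Clearly $f(\emptyset)=0$. We consider the gain of each kind of element within sets of size at most $K$.

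1. The gain of $o_i$ is $D_i(S)$ if $Y=\emptyset$. Otherwise it is
$$D_i(S)+\Big(\frac1\gamma-1\Big)\min\Big\{D_i(S),\max_{j\in Y}D_j(S)\Big\}.$$
It lies in $[D_i(S),D_i(S)/\gamma]$ and decreases with $S$. Since $D_i$ is positive and decreasing, the gain is positive and satisfies Definition 1.

2. The gain of $z$ is $U(S)-G(S)$. It does not depend on $Y$ and decreases with $S$ by (8). By (4) this expression is non-negative at $m=K$, hence for all $S$.

3. The gain of an ordinary element is non-negative when $z$ is present, by Lemma 3. Without $z$ it is at least $\frac12-2\eta/\gamma>0$, by (8) and (9). It decreases when another ordinary element is added, since by Lemma 2 the second difference is at most $(-\eta+O(\eta^2/\gamma))/K<0$. It also decreases when a hidden element or $z$ is added, by cases 1 and 2 and the symmetry of second differences.

The gain of $z$ is at most $U(\emptyset)\le3K/\gamma$, and all other gains are at most $2/\gamma$. So $f\le5K/\gamma$ up to size $K$, and $f$ is monotone on all sets. ∎

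## 4 The One Pass Lower Bound

We first compare the optimum with the sets that contain no hidden element.

**Lemma 4.** *Let the budget be $k\le K$. Then*
$$\gamma\,OPT\ge(1+\gamma)V+gK/20-2(K-k+2).$$
*A feasible set with no hidden element and with ordinary part $S$ has value at most $V+1+g\,n_\sigma(S)/\gamma$.*

*Proof.* Since $\partial_{u_i}G(\emptyset)=D_i(\emptyset)\le2$, the definitions give
$$\gamma f(\{o_1,\dots,o_{k-1},z\})\ge(1+\gamma)V+\Psi(\emptyset)-2(K-k+2).$$
The function $\omega$ is 1-Lipschitz with integral $1/16$, so $\sum_{i=1}^K\omega(i/K)\ge K/16-1$. As $L\ge1000$,
$$\frac\beta KH(\emptyset)=\frac\beta K(\mu+2L\nu)\le\frac{0.003\,\beta\mu L}K=0.012\,gK.$$
Since $K\ge32000$, it follows that $\Psi(\emptyset)\ge gK/20$.

For the second claim, a set without $z$ has value $G(S)\le V$, because $G$ is increasing. For a set with $z$, extend $S$ to size $K$ using types whose label is not $\sigma$. By Lemma 3 only the last step can decrease $U$, and by (8) it does so by less than 1. Now apply (4). ∎

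**Theorem 2.** *For every $\gamma\in(0,1]$ there is $c>0$ with the following property. Let $\epsilon>0$, $\delta\ge0$, $\xi=\epsilon+\delta\le c$, $k\ge1/\xi$ and $K=\lfloor(1+\delta)k\rfloor$. Suppose that a randomized one pass algorithm in the element-store model has expected value at least $(\frac\gamma{1+\gamma}-\epsilon)OPT$ for every monotone $f$ with $\gamma_K(f)\ge\gamma$. Then:*

- *its memory satisfies $M\ge k\cdot2^{c/\xi}$;*
- *this already holds for $\mathbf B=\mathbf 1$ and streams of length $O_\gamma(k^44^{1/\xi})$.*

*Proof.* Use the construction with $L=\lfloor\gamma\beta/(10^7\xi)\rfloor$. Then $K\ge32L$, and $L\ge1000$ if $c$ is small. We prove that
$$M\ge\gamma K|\mathcal C|/80.\tag{14}$$
Since $|\mathcal C|\ge e^{L/8}$, this gives the first claim for small enough $c$.

We may assume $M\le K|\mathcal C|$. Put $N=\lceil5K^3|\mathcal C|/\gamma\rceil$. The stream has phases $1,\dots,T$, followed by $z$. Phase $t$ lists all elements of time $t$ in a fixed order. The length is $T|\mathcal C|N+1=O_\gamma(k^44^{1/\xi})$.

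Choose $\sigma$ uniformly from $\mathcal C$. Then choose each $o_i$ independently and uniformly among the $N$ elements of type $u_i$.

Fix the random bits of the algorithm. In a *reference run* on the $T$ phases, answer each query of size at most $K$ by the value of $G$ on its multiset of types, and each larger query by $5K/\gamma$. Let $W_t$ be the set held after phase $t$. These sets depend neither on $\sigma$ nor on the hidden elements. Hence the event
$$\mathcal E=\{o_i\notin W_{t_i}\text{ for all }i\in[K]\}$$
fails with probability at most $KM/N\le\gamma/(5K)$.

On $\mathcal E$, the real run agrees with the reference run until $z$ arrives. To see this, suppose that they agree up to some query in phase $t$. This query contains no element of a later time and no hidden element of an earlier time. If it contains no hidden element, or has size above $K$, the two answers agree by definition. Otherwise it contains a single hidden element $o_i$, with $t_i=t$. Its value is then $G(S)+D_i(S)=G(S+u_i)$, as in the reference run.

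So on $\mathcal E$ the output lies in $W_T\cup\{z\}$ and has no hidden element. The expected number of elements of $W_T$ with label $\sigma$ is at most $M/|\mathcal C|$. The failure of $\mathcal E$ contributes at most 1 to the expected value. By Lemma 4,
$$\mathbb E[f(\text{output})]\le V+2+\frac{gM}{\gamma|\mathcal C|}.$$
The same bound holds after averaging over the random bits.

The lower bound on $OPT$ in Lemma 4 is at most $3K/\gamma$, and $K-k\le\delta K$. Thus every instance satisfies
$$\Big(\frac\gamma{1+\gamma}-\epsilon\Big)OPT\ge V+\frac{gK}{40}-2\delta K-4-\frac{3\epsilon K}\gamma.$$
Comparing the last two displays and using $\xi K\ge1$, we get
$$\frac{gM}{\gamma|\mathcal C|}\ge K\Big(\frac g{40}-\frac{9\xi}\gamma\Big).$$
By (3) and the choice of $L$, we have $g\ge1000\,\xi/\gamma$. The right side is therefore at least $gK/80$, which proves (14). ∎

**Corollary 1.** *Let $\delta=\delta(\epsilon)\ge0$. Suppose that a one pass element-store algorithm has ratio $1-2^{-\gamma}-\epsilon$ for all $k$, $\epsilon$ and monotone $f$, where $\gamma=\gamma_{\lfloor(1+\delta)k\rfloor}(f)$. If its memory is polynomial in $k$, $1/\epsilon$, $1/\gamma$ and $\log n$, then $\delta=\Omega(1/\log(1/\epsilon))$ as $\epsilon\to0$. In particular, no such algorithm exists for $\delta=0$.*

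*Proof.* Apply Theorem 2 with $\gamma=1$ and $k=\lceil1/\epsilon\rceil$. Either $\epsilon+\delta>c$, or the hard streams have $\log n=O(1/\epsilon)$ and force $2^{c/(\epsilon+\delta)}\le\mathrm{poly}(1/\epsilon)$. ∎

## 5 Branching Algorithm with Known *OPT*

We now show that the ratio in Theorem 2 is attainable. Treat $\min\{B(e),k\}$ copies of each $e$ as distinct consecutive elements. The resulting set function has the same optimum and satisfies Definition 1 with $\gamma=\gamma_k(f)$ up to size $k$. Assume $\gamma>0$ and $OPT>0$, since otherwise there is nothing to prove. Let $\epsilon\le1/10$, and suppose that we know $v$ with $OPT\le v\le2\,OPT$.

**Overview of Algorithm.** Each partial solution tries all thresholds in parallel and branches whenever one of them has gained value $q$. The branching follows the idea of [8], but a step is measured in value, which bounds the depth independently of $k$. The analysis gradually exchanges the optimum for the solution along one branch. It alternates between adjacent thresholds so that all intermediate sets remain feasible.

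Let $\theta_j=(1+\epsilon)^{j-1}\epsilon v/k$. Let $J_0$ be the least index with $\theta_{J_0}\ge v/(\epsilon k)$, so $J_0=O(\epsilon^{-1}\log(1/\epsilon))$.

- If $k\ge2J_0/\epsilon^2$, call $k$ *large*, and put $J=J_0$ and $q=\epsilon^2v/J$.
- Otherwise let $J$ be the least index with $\theta_J\ge v$, and put $q=\theta_1$.

**Algorithm 1.** Branching-Known-OPT

1. Create the root node $\emptyset$. Every new node $S$ receives one open *trial* $(S,\theta_j,C)$ for each $j\in[J]$, with $C=\emptyset$.
2. When $e$ arrives, do the following for each trial $(S,\theta,C)$ that was open before its arrival.
   - If $|S\cup C|<k$ and $f(e\mid S\cup C)\ge\theta$, add $e$ to $C$.
   - If now $f(C\mid S)\ge q$, close the trial and create the child node $S\cup C$.
3. Return the best set $S\cup C$ formed.

Every trial satisfies $f(C\mid S)\ge\theta|C|$ and $|C|\le\bar m:=\lceil q/\theta_1\rceil$.

Fix an optimal set $O$. A *state* is a pair $(S,Y)$, where $S$ is a node and all elements of $Y\subseteq O$ arrive after $S$ is created. The *cost* of a move from $(S,Y)$ to $(S',Y')$ is $\gamma(f(S\cup Y)-f(S'\cup Y'))$. For the trial at $S$ with threshold $\theta$, let $C_\theta$ be its final content, and let $Y_\theta$ be the elements of $Y$ that arrive while it is open.

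**Lemma 5.** *Let $Y\ne\emptyset$ and $|S|+|Y|+\bar m\le k$.*

- *(Advance.) If the trial closes, moving to $(S\cup C_\theta,Y\setminus Y_\theta)$ costs at most $\theta|Y_\theta|$.*
- *(Discard.) If $Z$ is a nonempty initial segment of $Y$ and the trial is still open after reading $Z$, moving to $(S,Y\setminus Z)$ costs at most $\theta|Z|+q$.*

*Proof.* All sets below have size at most $k$. To advance, first add $C_\theta$ to $S\cup Y$, which loses no value. Each element of $Y_\theta\setminus C_\theta$ had gain below $\theta$ on a subset of $S\cup C_\theta$. By Definition 1, deleting it loses at most $\theta/\gamma$.

To discard, do the same with $Z$ and the content $C$ of the trial just after the last element of $Z$. This reaches $S\cup C\cup(Y\setminus Z)$. Then delete $C$ in reverse order of arrival, losing at most $f(C\mid S)/\gamma<q/\gamma$. ∎

**Theorem 3.** *If $OPT\le v\le2\,OPT$, Algorithm 1 returns value at least $(\frac\gamma{1+\gamma}-32\epsilon)OPT$, where $\gamma=\gamma_k(f)$.*

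*Proof.* We move from $(\emptyset,O)$ to some state $(S,\emptyset)$ at total cost at most $f(S)+16\epsilon v$. The costs sum to $\gamma(OPT-f(S))$, so this proves the theorem.

*Case 1: $k$ is not large.* Every trial closes at its first accepted element. We maintain $|S|+|Y|\le k$. Let $o$ be the first element of $Y$. Removing it costs at most $f(o\mid S)$.

If $f(o\mid S)<\theta_1$, simply remove it. Otherwise take the largest threshold $\theta\le f(o\mid S)$. Its trial closes with an element $e$ arriving no later than $o$. Move to $(S+e,Y-o)$, at cost at most $(1+\epsilon)\theta\le(1+\epsilon)f(e\mid S)$. The total cost is at most $k\theta_1+(1+\epsilon)f(S)\le f(S)+2\epsilon v$.

*Case 2: $k$ is large.* Every feasible $X$ satisfies $\gamma\sum_{o\in X}f(o\mid X-o)\le f(X)$, so some element can be removed at cost at most $v/|X|$. Repeating this at most $4\epsilon k$ times, we reach $(\emptyset,Y_0)$ with $|Y_0|\le(1-3\epsilon)k$, at cost at most $8\epsilon v$.

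At a state with $Y\ne\emptyset$, call $\theta$ *fast* if its trial closes and $|Y_\theta|\le|C_\theta|$. Otherwise call it *slow*. The move of a fast threshold is to advance. For a slow threshold, put $r=\lceil q/(\epsilon\theta)\rceil$ and move as follows.

- If $|Y_\theta|>r$, discard the first $r$ elements of $Y$.
- If $|Y_\theta|\le r$ and the trial closes, advance.
- Otherwise discard all of $Y=Y_\theta$. This is the last move.

A fast move increases $|S|+|Y|$ by between 0 and $\bar m$, and a slow move decreases it by between 1 and $r$. Under the hypothesis of Lemma 5, each move costs at most $(1+\epsilon)\theta$ per element removed from $Y$, plus possibly $q$ for the last move.

The *class* of a state, and of the move made there, is the largest $j$ with $\theta_j$ fast, or 0 if there is none. Let $a_j$ and $d_j$ count the elements so far added to $S$ and removed from $Y$ by moves of class $j$. We choose thresholds by the following rule.

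- In class 0, use $\theta_1$. In class $J$, use $\theta_J$.
- In any other class $j$, use the fast threshold $\theta_j$ if $a_j\le d_j$, and the slow threshold $\theta_{j+1}$ otherwise.

At all times $\sum_{j\ge1}\theta_ja_j\le f(S)\le v$, and
$$a_0\le d_0\le k,\qquad d_J\le a_J\le\epsilon k,\qquad-\frac q{\epsilon\theta_j}-1\le a_j-d_j\le\bar m\quad(0<j<J).$$
Since $J\bar m\le\epsilon k+J\le2\epsilon k$, it follows that
$$|S|+|Y|+\bar m\le|Y_0|+J\bar m+\epsilon k\le k.$$
So Lemma 5 applies to every move. Each move shrinks $Y$ or descends in the finite tree, so eventually $Y=\emptyset$.

Apart from the final $q\le\epsilon v$, class 0 costs at most $(1+\epsilon)\theta_1k\le2\epsilon v$. As $J\theta_J\le2Jv/(\epsilon k)\le\epsilon v$, the other classes cost at most
$$(1+\epsilon)^2\sum_{j\ge1}\theta_jd_j\le(1+\epsilon)^2\Big(f(S)+\frac{Jq}\epsilon+J\theta_J\Big)\le f(S)+5\epsilon v.$$
With the initial $8\epsilon v$, the total is at most $f(S)+16\epsilon v$. ∎

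## 6 The One Pass Branching Algorithm

We remove the estimate $v$ by the lazy guessing of [4] and the pruning of [5].

**Algorithm 2.** Branching

1. Maintain the largest singleton value $\alpha$ seen, including the arriving element.
2. Maintain the best feasible set found, singletons included, and its value $\ell$.
3. Run Algorithm 1 for each power of two $v\in[\ell,k\alpha/\epsilon]$. Start a run when $v$ enters this interval and delete it when $v<\ell$.
4. Return the best set found.

**Theorem 4.** *Let $f$ be monotone, $\gamma=\gamma_k(f)$ and $0<\epsilon\le1/10$. Algorithm 2 is deterministic, does not use $\gamma$, and queries only feasible vectors. Moreover:*

- *its output has value at least $(\frac\gamma{1+\gamma}-32\epsilon)OPT$;*
- *it uses one pass, memory $kR$, and $R\log(2k)$ queries per copy, where $R=2^{O(\epsilon^{-3}\log^2(1/\epsilon))}$.*

*Proof.* While $v>k\alpha/\epsilon$, every threshold of run $v$ exceeds every singleton value seen. Such a run would accept nothing, so starting it late changes nothing. The power of two in $[OPT,2\,OPT)$ is never below $\ell$. Theorem 3 gives the first claim.

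In a surviving run, every node has value at most $\ell\le v$. Its depth is therefore at most $\min\{k,v/q\}\le2J_0/\epsilon^2$. For both ranges of $k$, each node has $J=O(\epsilon^{-1}\log(1/\epsilon))$ trials. So a run has $2^{O(\epsilon^{-3}\log^2(1/\epsilon))}$ trials in total.

Every set in run $v$ has size at most $\ell/\theta_1=k\ell/(\epsilon v)$. These bounds sum to at most $2k/\epsilon$ over the powers of two $v\ge\ell$, which gives the memory bound. Since $\ell\ge\alpha$, there are $O(\log(k/\epsilon))$ runs, and each trial makes $O(1)$ queries per copy. ∎

Rescaling $\epsilon$ gives the ratio stated in the introduction. Copies are processed one at a time, so the update time is not logarithmic in $\|\mathbf B\|_\infty$ as it is in [1].
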